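# Local analysis of the feasible primal-dual interior-point method with power singularities at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** One reason for keeping iterates strictly feasible is that the inequalities may define the domain of the other problem functions. We study the feasible primal-dual interior-point method when those functions behave like the $p$-th power of the slacks of binding constraints, with $1<p\le 3$. For $p<2$ their Hessians can be unbounded at the solution.

We assume the classical nondegeneracy conditions, concave binding inequalities, and a barrier parameter tied to the smallest slack. The method then converges locally with r-order at least $\lambda=(1+\sqrt{4p-3})/2$. For nonvanishing power terms with $p\ne2,3$ and a standard step length rule, the q-order is exactly $\lambda$ from a set of initial points of positive density, and of full density if $p<2$.

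On a convex example with $p<2$ and the usual initial multiplier, no choice of parameters improves this order. On the same example, a barrier parameter proportional to the squared residual rules out superlinear convergence when $p\le3/2$. Finally, for power terms, a modification that does not use the value of $p$ restores r-quadratic primal convergence.

## 1 Introduction

Quadratic convergence of Newton primal-dual interior-point methods for nonlinear programming goes back to El-Bakry et al. [4] and Yamashita and Yabe [15]. Silva, Soares, and Vicente [13] extended it to the feasible method, which uses no slack variables, when the binding inequalities are concave. Other fast methods that preserve strict feasibility are due to Gould et al. [6] and Tits et al. [14]. The analysis of [6] has recently been extended to manifolds [11] and to higher order steps [8]. All these works take the problem functions to be at least twice continuously differentiable in a full neighborhood of the solution.

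The concluding remarks of [13] suggest imposing strictly those inequalities that restrict the domain of the objective or of other constraints. If such an inequality is binding, the smoothness assumption typically fails. A familiar instance is the transaction cost $x^{3/2}$ on $x\ge0$ (see [2]) at a solution where the asset is not traded. Does the method still converge, and how fast?

Interior-point methods for objectives that are not twice differentiable on the boundary have been studied under linear constraints by Kortanek and Zhu [10], Bian, Chen, and Ye [1], and Haeser, Liu, and Ye [7]. Their results are global complexity bounds. Chen [3] obtained superlinear convergence for equations with an explicitly known non-Lipschitz term, by a method designed for that structure. For powers $2<p<3$, Newton's method with a Hölder continuous Jacobian [9] has the guaranteed order $p-1$, and for $p<2$ that theory does not apply. We know of no earlier determination of the local order of the primal-dual method in this setting.

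In this paper we show, under nondegeneracy, concavity, and suitable parameter rules, that the order associated with a singularity of exponent $p$ is

$$\lambda=\frac{1+\sqrt{4p-3}}{2}.$$

It is about $1.366$ for $p=3/2$, and it exceeds $p-1$ for every $p\in(1,3)$. As $p\to2$ it tends to the golden ratio, although the power $p=2$ itself is smooth. The reason is that the leading singular error of a Newton step is absorbed by the multipliers and reaches the primal variables only one iteration later. This gives a two-term recurrence, of the kind familiar from the secant method [12].

Section 2 states the method, and Sect. 3 proves that its order is at least $\lambda$. Section 4 shows that this order is exact for nonvanishing power terms. In Sect. 5 we show on an example that other parameters cannot improve it and can destroy it, and then we modify the method to recover order two. Section 6 discusses the scope of the results.

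## 2 The feasible primal-dual interior-point method

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\tag{1}$$

with $x\in\mathbb R^n$, $m_h\ge0$ equalities, and $m_g\ge1$ inequalities. The function $g$ is defined everywhere, but $f$ and $h$ will be evaluated only where $g<0$. We write $s(x)=-g(x)$, $w=(x,y,z)$, $\ell(w)=f(x)+h(x)^\top y+g(x)^\top z$, and

$$F_0(w)=\big(\nabla_x\ell(w),\ h(x),\ \operatorname{diag}(s(x))z\big).$$

Norms are Euclidean, $e$ is a vector of ones, and $\bar e=(0,0,e)$. The primal-dual step solves

$$F_0'(w)\Delta w=-F_0(w)+\mu\bar e.\tag{2}$$

A point $w$ is called *interior* if $s(x)>0$ and $z>0$. The following is the method of [13] with exact step lengths.

**Algorithm 2.1** Choose an interior point $w_0$. For $k=0,1,2,\dots$

*Step 1.* Choose $\mu_k\ge0$ and $\tau_k\in(0,1)$, and solve (2) at $w_k$ for $\Delta w_k$.

*Step 2.* Let $\bar\alpha_k$ be the supremum of all $t>0$ such that the segment from $w_k$ to $w_k+t\Delta w_k$ is interior, and set

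$$\alpha_k=\min\{1,\tau_k\bar\alpha_k\}.\tag{3}$$

*Step 3.* Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

In Sects. 3 and 4 we require, for fixed $c_2,c_3>0$,

$$1-\tau_k\le c_2\|F_0(w_k)\|,\tag{4}$$

$$0\le\mu_k\le c_3\|F_0(w_k)\|\min_i s_i(x_k).\tag{5}$$

Rule (5) is of the type used in [4], where $\mu_k$ is tied to the smallest complementarity product. The analysis in [13] allows $\mu_k$ to be proportional to $\|F_0(w_k)\|^2$. We will see in Sect. 5.1 that the difference matters here.

The *r-order* of a sequence of errors $t_k\to0$ is the supremum of all $q\ge1$ such that $t_k\le\theta^{q^k}$ for some $\theta\in(0,1)$ and all large $k$. Convergence is *r-linear* if $\limsup t_k^{1/k}<1$, and *r-superlinear* if this limit is zero.

## 3 Analysis of local convergence

Let $g(x_*)\le0$ and $\mathcal B=\{i:g_i(x_*)=0\}$. Fix a nonempty set $\mathcal S\subset\mathcal B$, indexing the inequalities that carry a singularity, and an exponent $p\in(1,3]$. Put

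$$\gamma=p-1,\qquad\sigma(x)=\max_{i\in\mathcal S}s_i(x).$$

Then $\lambda\in(1,2]$ and $\lambda(\lambda-1)=\gamma$. Our assumptions are the following.

**(A1)** We have $f=\hat f+\varphi_0$ and $h_j=\hat h_j+\varphi_j$ for $j=1,\dots,m_h$. The functions $\hat f,\hat h,g$ have Lipschitz continuous second derivatives in a ball around $x_*$. On the part of the ball where $s_i>0$ for all $i\in\mathcal S$, each $\varphi_j$, $j\ge0$, is twice continuously differentiable and satisfies, for a constant $M$ and all $v\in\mathbb R^n$,

$$|\varphi_j|\le M\sigma^p,\qquad\|\nabla\varphi_j\|\le M\sigma^\gamma,\qquad\|\nabla^2\varphi_j\,v\|\le M\sigma^\gamma\Big(\|v\|+\sum_{i\in\mathcal S}\frac{|\nabla g_i^\top v|}{s_i}\Big).$$

**(A2)** We have $\hat h(x_*)=0$, and the vectors $\nabla\hat h_j(x_*)$, $j=1,\dots,m_h$, and $\nabla g_i(x_*)$, $i\in\mathcal B$, are linearly independent.

**(A3)** The point $w_*=(x_*,y_*,z_*)$ satisfies the KKT conditions, strict complementarity, and the second order sufficient conditions for the problem with data $\hat f,\hat h,g$.

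**(A4)** The functions $g_i$, $i\in\mathcal B$, are concave in the ball.

Assumption A1 covers sums of terms such as $a(x)s_i(x)^q$, with $a$ smooth, $i\in\mathcal S$, and $q\ge p$, and $(\sum_{i\in\mathcal S}s_i^2)^{p/2}$. Scaling the Hessian by the slacks is in the spirit of [7, 10]. The $\varphi_j$ and their gradients tend to zero at the manifold defined by the binding inequalities, so A2 and A3 are the classical conditions for (1), with the second order condition read on that manifold. The algorithm uses neither the decomposition, nor $\mathcal S$, nor $p$.

For a point $w$ with $s(x)>0$ we write

$$\xi=\|x-x_*\|,\qquad d=\|w-w_*\|+\sigma^\gamma,\qquad r=\|F_0(w)\|.$$

Estimates involving $C$, $O(\cdot)$, or $\asymp$ (bounds in both directions) hold for all such $w$ near $w_*$. Their constants depend only on the problem and on the constants in the parameter rules. For instance, $\sigma=O(\xi)$.

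Let $\hat F$ be the map $F_0$ for the data $\hat f,\hat h,g$, and let $\hat J$ be its Jacobian. Under A2 and A3 the matrix $\hat J(w_*)$ is nonsingular (see [5] or [13, Lemma 3.2]). Hence

$$\|\hat J(w)^{-1}\|=O(1),\qquad\|\hat F(w)\|\asymp\|w-w_*\|.\tag{6}$$

Since $\hat F$ is affine in the multipliers, we also have the standard estimate

$$\hat J(w)(w-w_*)-\hat F(w)=D_x\hat F(w)(x-x_*)-\hat F(x,y_*,z_*)=O(\xi\|w-w_*\|).\tag{7}$$

Finally, with $\varphi=(\varphi_1,\dots,\varphi_{m_h})$ and $\psi=\varphi_0+y^\top\varphi$, regarded as a function of $x$,

$$F_0(w)=\hat F(w)+(\nabla\psi,\varphi,0),\qquad\text{so that}\quad r=O(d).\tag{8}$$

The first lemma says that the singular gradients are almost normal to the boundary. A vector $v$ is called *tangential* at $x$ if $\nabla g_i(x)^\top v=0$ for all $i\in\mathcal S$.

**Lemma 3.1** *Under A1 and A2, $\nabla\varphi_j(x)^\top v=O(\sigma^p)$ for every $j\ge0$ and every tangential unit vector $v$.*

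*Proof* By A2 we can complete $s_{\mathcal S}=(s_i)_{i\in\mathcal S}$ to a $C^2$ system of local coordinates $(u,s_{\mathcal S})$ ranging over a box. Let $x=\Psi(u,s_{\mathcal S})$ and $\Phi=\varphi_j\circ\Psi$. The vectors $v_l=\partial_{u_l}\Psi$ form a uniformly independent basis of the tangential space, and $\partial_{u_l}\Phi=\nabla\varphi_j^\top v_l$. By A1,

$$\partial_{s_i}\partial_{u_l}\Phi=(\partial_{s_i}\Psi)^\top\nabla^2\varphi_j\,v_l+\nabla\varphi_j^\top\partial_{s_i}v_l=O(\sigma^\gamma).$$

Moreover, $\partial_{u_l}\Phi(u,ts_{\mathcal S})\to0$ as $t\downarrow0$. Integration over $t\in(0,1]$ gives $\partial_{u_l}\Phi=O(\sigma^{\gamma+1})$. □

The matrix $F_0'(w)$ need not be bounded near $w_*$. Nevertheless, the step can be described precisely.

**Lemma 3.2** *Let A1–A3 hold, let $w$ be close to $w_*$ with $s(x)>0$, and let $\mu$ satisfy (5). Then $F_0'(w)$ is nonsingular, $\|\Delta w\|=O(d)$, $\|\Delta x\|\le2\xi$, and*

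$$\delta_i\overset{\rm def}=-\frac{\nabla g_i(x)^\top\Delta x}{s_i}=-1+O(d),\qquad i\in\mathcal B.\tag{9}$$

*Moreover, there is $\bar\beta=(0,0,\beta)$, with $\beta$ supported on $\mathcal S$ and $\|\beta\|=O(\sigma^\gamma)$, such that*

$$w+\Delta w-w_*=-\bar\beta+O(\xi d).\tag{10}$$

*Proof* System (2) can be written as

$$\hat J(w)\Delta w=-\hat F(w)+\mu\bar e-(b,b_h,0),\tag{11}$$

where

$$b=\nabla\psi+\nabla^2\psi\,\Delta x+\nabla\varphi\,\Delta y,\qquad b_h=\varphi+\nabla\varphi^\top\Delta x.$$

With $\delta_i$ defined as in (9) for every $i$, the last block of (2) reads

$$z_is_i\delta_i+s_i\Delta z_i=\mu-z_is_i.\tag{12}$$

*Existence and size of the step.* For $i\in\mathcal B$, the multiplier $z_i$ is bounded away from zero. If $F_0'(w)\Delta w=0$, the homogeneous form of (12) gives $\delta_i=O(\|\Delta w\|)$ for these $i$. Then A1 gives $\|\hat J(w)\Delta w\|\le C\sigma^\gamma\|\Delta w\|$, and (6) forces $\Delta w=0$. Thus $F_0'(w)$ is nonsingular.

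For the solution of (2), relations (5), (8), and (12) give $\mu=O(\sigma d)$ and $\delta_i=-1+O(d+\|\Delta w\|)$ for $i\in\mathcal B$. By A1,

$$\|b\|+\|b_h\|\le C\sigma^\gamma(1+\|\Delta w\|).$$

Now (6) and (11) yield $\|\Delta w\|=O(d)$. This proves (9), and also $\|b\|=O(\sigma^\gamma)$.

*Separation of the normal error.* Write $b=\nabla g(x)\beta+b_T$, with $\beta$ supported on $\mathcal S$ and $b_T$ tangential. By A2, $\|\beta\|=O(\sigma^\gamma)$. For a tangential unit vector $v$, symmetry of the Hessian and A1 give

$$|v^\top\nabla^2\psi\,\Delta x|\le\|\nabla^2\psi\,v\|\,\|\Delta x\|\le C\sigma^\gamma\|\Delta x\|.$$

Together with Lemma 3.1 and A1, this shows that $\|b_T\|+\|b_h\|\le C\sigma^\gamma(\sigma+\|\Delta x\|)$. Also,

$$\hat J(w)\bar\beta=\big(\nabla g(x)\beta,\,0,\,\operatorname{diag}(s)\beta\big)=(\nabla g(x)\beta,0,0)+O(\sigma^p).\tag{13}$$

Let $V=w+\Delta w-w_*+\bar\beta$. Adding (7), (11), and (13), and using (6), we obtain

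$$\|V\|\le C\big(\xi d+\sigma^\gamma\|\Delta x\|\big).$$

The primal component of $V$ is $x+\Delta x-x_*$, so $\|\Delta x\|\le\xi+\|V\|$. Since $\sigma^\gamma\le d$ is small, $\|V\|=O(\xi d)$. This proves (10) and $\|\Delta x\|\le2\xi$. □

We next estimate one full iteration, marking the new iterate by a superscript $+$. Concavity serves the same purpose as in [13].

**Lemma 3.3** *Let A1–A4, (4), and (5) hold, and let $w$ be an interior point close to $w_*$. Then $1-\alpha=O(d)$ and*

$$\xi^+=O(\xi d),\qquad w^+-w_*=-\bar\beta+O(d^2).\tag{14}$$

*Proof* Let $t\in[0,2]$. If $i\in\mathcal B$, then $z_i+t\Delta z_i>0$, and concavity gives

$$s_i(x+t\Delta x)\ge s_i(1+t\delta_i)\ge s_i\big(1-t(1+Cd)\big).$$

If $i\notin\mathcal B$, then $s_i(x+t\Delta x)>0$ and $\delta_i=O(d)$. In this case (12) gives $\Delta z_i/z_i\ge-1-Cd$. Therefore $\bar\alpha\ge1/(1+Cd)$, and $1-\alpha=O(d)$ follows from (3), (4), and (8). To obtain (14), insert (10) into

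$$w^+-w_*=(1-\alpha)(w-w_*)+\alpha(w+\Delta w-w_*).\qquad\square$$

**Theorem 3.1** *Let A1–A4 hold, and let the parameters of Algorithm 2.1 satisfy (4) and (5). There are $\varepsilon,\nu>0$ such that, for every interior $w_0$ with $\|w_0-w_*\|<\varepsilon$, the iterates are well defined and converge to $w_*$. The numbers $E_k=\max\{\xi_k,d_k^{1/(\lambda-1)}\}$ satisfy*

$$E_{k+1}\le\nu E_k^\lambda,\qquad\|x_k-x_*\|\le E_k,\qquad\|w_k-w_*\|\le E_k^{\lambda-1}.$$

*In particular, $\{w_k\}$ has r-order at least $\lambda$. Moreover, $\{x_k\}$ converges q-superlinearly.*

*Proof* Suppose that $E$ is small. We have $\xi\le E$ and $d\le E^{\lambda-1}$, so (14) gives $\xi^+\le CE^\lambda$. Both $\sigma$ and $\sigma^+$ are $O(\xi)$. Since $\gamma=\lambda(\lambda-1)\le2(\lambda-1)$, it also follows from (14) that

$$d^+\le C(\xi^\gamma+d^2)\le CE^{\lambda(\lambda-1)}.$$

Hence $E^+\le\nu E^\lambda$ for a constant $\nu$.

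As $w_0\to w_*$ we have $E_0\to0$. Choose $\varepsilon$ so that $\nu E_0^{\lambda-1}\le1/2$ and the lemmas apply at all interior points with $E\le E_0$. By induction, the iterates are well defined and $E_{k+1}\le\nu E_k^\lambda\le E_k/2$. Finally, $\xi_{k+1}/\xi_k=O(d_k)\to0$. □

For $p=3$ we have $E_k\asymp\|w_k-w_*\|$, and the rate is q-quadratic.

## 4 The case of power terms

We now show that $\lambda$ is the actual order on a large class of problems.

**(A5)** The singular parts are $\varphi_j(x)=\sum_{i\in\mathcal S}a_{ji}(x)s_i(x)^p$, $j=0,\dots,m_h$, with $a_{ji}$ twice continuously differentiable near $x_*$.

These functions satisfy the bounds in A1. For $i\in\mathcal S$ put

$$a_i=a_{0i}+\sum_{j\ge1}y_ja_{ji},\qquad\pi_i=-p\,a_i(x)s_i^\gamma,$$

and let $\pi_i=0$ otherwise. Let $A_i$ be the value of $a_i$ at $w_*$, that is, the coefficient of $s_i^p$ in the Lagrangian at the solution. Differentiating $\psi=\sum_{i\in\mathcal S}a_is_i^p$ and using (9), we find

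$$\nabla\psi=\nabla g(x)\pi+O(\sigma^p),\tag{15}$$

$$\nabla^2\psi\,\Delta x=\sum_{i\in\mathcal S}\pi_i\nabla^2g_i\,\Delta x+\sum_{i\in\mathcal S}\big(\gamma\pi_i\delta_i-p\,s_i^\gamma\nabla a_i^\top\Delta x\big)\nabla g_i+O(\sigma^p).\tag{16}$$

We also strengthen (4) to

$$c_1\|F_0(w_k)\|\le1-\tau_k\le c_2\|F_0(w_k)\|,\qquad c_1>0.\tag{17}$$

The rule implemented in [13] satisfies (17) near the solution.

**Theorem 4.1** *Let A1–A5 hold with $1<p<3$, $p\ne2$, and $A_i\ne0$ for all $i\in\mathcal S$. Let the parameters satisfy (5) and (17). There are $K,\eta>0$, and for each $\theta>0$ there is $\varepsilon_\theta>0$, with the following property. Suppose that $w_0$ is interior, $\|w_0-w_*\|<\varepsilon_\theta$, and*

$$\sigma(x_0)\ge\theta\|w_0-w_*\|.\tag{18}$$

*If $p>2$, suppose also that*

$$\|x_0-x_*\|^2\le\eta\,\sigma(x_0)\|w_0-w_*\|.\tag{19}$$

*Then $w_k\to w_*$ and, for all large $k$,*

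$$K^{-1}\|w_k-w_*\|^\lambda\le\|w_{k+1}-w_*\|\le K\|w_k-w_*\|^\lambda.\tag{20}$$

*The r-order of $\{x_k\}$ is also exactly $\lambda$.*

*Proof* By Theorem 3.1, the iterates converge, and all $d_k$ are as small as we wish if $\varepsilon_\theta$ is small.

*The new error.* From (9), (15), and (16),

$$b=(1-\gamma)\nabla g(x)\pi+O(\sigma^\gamma d).$$

Since $a_i(x)=A_i+O(d)$, we get $\beta_i=-p(2-p)A_is_i^\gamma+O(\sigma^\gamma d)$ for $i\in\mathcal S$. Thus $\|\beta\|\asymp\sigma^\gamma$, and (14) gives

$$\|w^+-w_*\|\asymp\sigma^\gamma\qquad\text{if }Y\overset{\rm def}=d^2/\sigma^\gamma\text{ is small enough.}\tag{21}$$

*The residual.* By (6), (15), and A2, the two terms of $F_0(w)$ in (8) have norms comparable to $\|w-w_*\|$ and $\sigma^\gamma$, respectively. Hence there are $\kappa,\vartheta\in(0,1)$ such that

$$r\ge\kappa d\qquad\text{if }\ \sigma^\gamma\le\vartheta\|w-w_*\|\ \text{ or }\ \|w-w_*\|\le\vartheta\sigma^\gamma.\tag{22}$$

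*The new slacks.* For $i\in\mathcal S$ and $t\in[0,2]$,

$$s_i(x+t\Delta x)=s_i(1+t\delta_i)+O(\xi^2).\tag{23}$$

Taking $t=\alpha$ gives $\sigma^+\le C(\sigma d+\xi^2)$. For a lower bound choose $i$ with $s_i=\sigma$. By (3), $\alpha/\tau\le\bar\alpha$, so the left side of (23) is nonnegative at $t=\alpha/\tau\le2$. Subtracting this value from the one at $t=\alpha$, and using (17), we get

$$\sigma^+\ge\sigma\alpha|\delta_i|(1/\tau-1)-C\xi^2\ge\tfrac12c_1\sigma r-C\xi^2.$$

Consequently,

$$\sigma^+\asymp\sigma d\qquad\text{if }r\ge\kappa d\text{ and }X\overset{\rm def}=\xi^2/(\sigma d)\text{ is small enough.}\tag{24}$$

*An invariant region.* Consider the conditions

$$X\le\eta,\qquad Y\le\eta',\qquad r\ge\kappa d,\tag{25}$$

where $\eta,\eta'$ are small enough for (21) and (24) to apply. Under (25),

$$(\sigma^+)^\gamma\le C\sigma^\gamma d^\gamma\le\vartheta\|w^+-w_*\|.$$

Therefore $r^+\ge\kappa d^+$ and $d^+\asymp\sigma^\gamma$. Using (14) and $\sigma=O(\xi)$, we obtain

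$$X^+\le C\frac{\xi^2d^2}{\sigma d\,\sigma^\gamma}\le C'XY,\qquad Y^+\le C\Big(\frac\sigma d\Big)^\gamma\le C'X^\gamma,$$

where $C'$ does not change when $\eta$ and $\eta'$ are reduced. Choose first $\eta'$ with $C'\eta'\le1$, and then $\eta$ with $C'\eta^\gamma\le\eta'$. With this choice (25) passes from each iterate to the next.

*The initial point.* Let $t=\|w_0-w_*\|$, so that $\theta t\le\sigma_0\le Ct$. If $\gamma<1$, then $t=o(\sigma_0^\gamma)$ as $t\to0$. In this case $X_0\le\theta^{-p}t^{1-\gamma}$ and $Y_0\le4\sigma_0^\gamma$ for small $t$. If $1<\gamma<2$, then $\sigma_0^\gamma=o(t)$. In this case $Y_0\le4\theta^{-\gamma}t^{2-\gamma}$ for small $t$, and $X_0\le\eta$ by (19). In view of (22), both cases give (25) at $k=0$.

*Conclusion.* For all $k\ge1$ we now have

$$\|w_k-w_*\|\asymp d_k\asymp\sigma_{k-1}^\gamma,\qquad\sigma_{k+1}\asymp\sigma_k\sigma_{k-1}^\gamma.$$

Put $u_k=\log\sigma_k-\lambda\log\sigma_{k-1}$. Since $\gamma=\lambda(\lambda-1)$,

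$$u_{k+1}=(1-\lambda)u_k+O(1).$$

As $|1-\lambda|<1$, the number $\limsup|u_k|$ is bounded independently of $w_0$. Thus $\sigma_k\asymp\sigma_{k-1}^\lambda$ for large $k$, which proves (20). The last assertion follows from $\sigma_k=O(\xi_k)$ and Theorem 3.1. □

Consider the interior points in a small ball around $w_*$. By A2, those violating (18) make up a fraction $O(\theta)$ of their volume. Since $\theta$ is arbitrary, for $p<2$ the fraction of initial points satisfying (20) tends to one as the ball shrinks.

For $p>2$ this fraction stays bounded away from zero. To see this, take $v_x$ with $\nabla g_i(x_*)^\top v_x<0$ for $i\in\mathcal B$, and take $T$ large. For a suitable $\theta$, all points near $w_*$ in a narrow cone with direction $(v_x,0,Te)$ are interior and satisfy (18) and (19).

## 5 Limits on the order and its recovery

### 5.1 Other choices of the parameters

For $1<p<2$, consider the convex problem

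$$\min\ f(x)=x+\frac{x^p}{p}\quad\text{s.t.}\quad-x\le0.\tag{26}$$

It satisfies A1–A5 with $w_*=(x_*,z_*)=(0,1)$. We consider initial points with $z_0\ge f'(x_0)$. The least-squares initialization of [13] gives $z_0=f'(x_0)$, and by (28) below the inequality also holds after any unit step.

**Theorem 5.1** *Let $1<p<2$. Let $w_{k+1}=w_k+\alpha_k\Delta w_k$ be interior points for (26), where $\Delta w_k$ solves (2) and $\mu_k\ge0$, $\alpha_k\in(0,1]$ are arbitrary. Suppose that $z_0\ge f'(x_0)$ and $w_k\to w_*$. Then:*

*(i) The r-order of $\{x_k\}$ is at most $\lambda$.*

*(ii) Suppose in addition that, for all large $k$, $\alpha_k$ is given by (3) with $\tau_k\ge1/2$, and $\mu_k\ge c\|F_0(w_k)\|^2$ with $c>0$ fixed. If $p>3/2$, the r-order of $\{x_k\}$ is at most $\sqrt{2p-2}<\lambda$. If $p=3/2$, its convergence is not r-superlinear. If $p<3/2$, it is not even r-linear.*

*Proof* Let $\rho_k=z_k-f'(x_k)=z_k-1-x_k^\gamma$, so that $F_0(w_k)=(-\rho_k,x_kz_k)$. System (2) gives $\Delta z_k=\gamma x_k^{\gamma-1}\Delta x_k-\rho_k$ and

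$$x_k+\Delta x_k=\frac{\mu_k+x_k(\rho_k+\gamma x_k^\gamma)}{z_k+\gamma x_k^\gamma}.\tag{27}$$

It follows that

$$\rho_{k+1}=(1-\alpha_k)\rho_k+x_k^\gamma\chi(x_{k+1}/x_k),\qquad\chi(t)=1-\gamma+\gamma t-t^\gamma.\tag{28}$$

The function $\chi$ is nonnegative, and it decreases strictly from $1-\gamma$ to $0$ on $[0,1]$. Thus $\rho_k\ge0$ for all $k$. For large $k$ the denominator in (27) is at most $2$.

(i) By (28), $z_k-1\ge(1-\gamma)x_{k-1}^\gamma$. Also, $\rho_k+\gamma x_k^\gamma\ge\gamma(z_k-1)$ and $x_{k+1}\ge\min\{x_k,x_k+\Delta x_k\}$. Hence, for large $k$,

$$x_{k+1}\ge c_0x_kx_{k-1}^\gamma,\qquad c_0=\gamma(1-\gamma)/2.$$

The numbers $v_k=c_0^{1/\gamma}x_k$ satisfy $v_{k+1}\ge v_kv_{k-1}^\gamma$. Choose $\theta\in(0,1)$ such that $v_k\ge\theta^{\lambda^k}$ at two consecutive large indices. Since $\lambda^2=\lambda+\gamma$, this inequality holds at all later indices, which proves (i).

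(ii) By (27) and (28), the unit step leads to an interior point. Hence $\alpha_k\ge\tau_k\ge1/2$ for large $k$. The same two formulas then give

$$x_{k+2}\ge\frac{\mu_{k+1}}4\ge\frac c4\rho_{k+1}^2\ge\frac c4\,\chi(x_{k+1}/x_k)^2\,x_k^{2\gamma}.\tag{29}$$

Let $\gamma\le1/2$, and suppose that $x_k/\theta^k\to0$ for some $\theta\in(0,1)$. For infinitely many $k$, the term $x_k/\theta^k$ is at least as large as all later ones. For these $k$ we have $x_{k+1}\le\theta x_k$ and $x_{k+2}\le\theta^2x_k$, so (29) gives

$$c\,\chi(\theta)^2\le4\theta^2x_k^{1-2\gamma}.$$

This is impossible if $\gamma<1/2$. If $\gamma=1/2$, it is impossible for small $\theta$.

Now let $\gamma>1/2$, and suppose that the r-order exceeds some $q>\sqrt{2\gamma}$. With $L_k=-\log x_k$ we then have $L_k/q^k\to\infty$. For infinitely many $k$ this quotient is no larger than all later ones, so $L_{k+1}\ge qL_k$ and $L_{k+2}\ge q^2L_k$. Along these indices $x_{k+1}/x_k\to0$, and (29) gives $L_{k+2}\le2\gamma L_k+O(1)$, a contradiction. Finally, $\lambda^2=\lambda+\gamma>2\gamma$. □

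Part (ii) applies to the rule $\mu_k=\min\{10^{-2},10^{-1}\|F_0(w_k)\|^2\}$ implemented in [13]. Thus, for $p=3/2$ and the initial multiplier of [13], that rule never gives superlinear convergence to $w_*$ on (26). Rule (5) gives r-order $(1+\sqrt3)/2$ from every sufficiently small $x_0>0$.

### 5.2 A quadratically convergent modification

Two changes remove the loss of order: recomputing the multipliers at the current point, and placing the next point much closer to the boundary. Least-squares multipliers and corrections based on constraint values are classical devices (for the latter see, e.g., [14]). What makes them work here is that the singular error in the recomputed multipliers cancels a singular term in the Hessian.

The algorithm below is a local terminal phase. It uses the set $\mathcal B$, which equals $\{i:z_i>s_i(x)\}$ at every $w$ near $w_*$. We write $g_{\mathcal B}=(g_i)_{i\in\mathcal B}$.

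**Algorithm 5.1** Choose $x_0$ with $g(x_0)<0$. For $k=0,1,2,\dots$

*Step 1.* Let $(y_k,z_k)$ minimize $\|\nabla_x\ell(x_k,y,z)\|$ subject to $z_i=0$ for $i\notin\mathcal B$.

*Step 2.* Solve (2) with $\mu=0$, and set $\omega_k=\|\Delta x_k\|^4$.

*Step 3.* Set $x_{k+1}=N_k(N_k(x_k+\Delta x_k))$, where

$$N_k(x)=x-\nabla g_{\mathcal B}(x)\big(\nabla g_{\mathcal B}(x)^\top\nabla g_{\mathcal B}(x)\big)^{-1}\big(g_{\mathcal B}(x)+\omega_ke\big).$$

Each iteration evaluates $h$ and the derivatives of $f$ and $h$ only at $x_k$. Neither $p$ nor $\mathcal S$ is used.

**Theorem 5.2** *Let A1–A3 and A5 hold. If $g(x_0)<0$ and $x_0$ is close enough to $x_*$, then Algorithm 5.1 is well defined, $g(x_k)<0$ for all $k$, and $x_k\to x_*$. The numbers $D_k=\max\{\|x_k-x_*\|,\sigma(x_k)^{1/2}\}$ satisfy $D_{k+1}\le CD_k^2$. In particular, the convergence is r-quadratic.*

*Proof* We analyze one iteration from a strictly feasible $x$ near $x_*$.

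*The multipliers.* Consider the trial multipliers $(y_*,z_*-\pi)$, with $\pi$ evaluated at $(x,y_*)$. By (15), they give $\nabla_x\ell=O(\xi)$. The matrix $[\nabla h(x),\nabla g_{\mathcal B}(x)]$ has uniformly full column rank, so the multipliers of Step 1 differ from the trial ones by $O(\xi)$. Thus $w$ is close to $w_*$ and $r=O(\xi)$. Lemma 3.2 applies, since it requires neither A4 nor positivity of $z_i$ for $i\notin\mathcal B$.

*The Newton step.* Now evaluate $\pi$ at $(x,y)$ and put $w'=w+(0,0,\pi)$. By (15), $\hat F(w')=F_0(w)+O(\sigma^p)$. Hence $\|w'-w_*\|=O(\xi)$ by (6).

Consider the difference

$$\big[F_0'(w)\Delta w+F_0(w)\big]-\big[\hat J(w')\Delta w+\hat F(w')\big].$$

Its first block is $b-\nabla g(x)\pi-\sum_i\pi_i\nabla^2g_i\,\Delta x$. By (15), (16), and Lemma 3.1, this equals $\nabla g(x)\beta'+O(\sigma^p)$, with $\beta'$ supported on $\mathcal S$ and $\|\beta'\|=O(\sigma^\gamma)$. The second block is $b_h$, which is $O(\sigma^p)$ by A5 and (9). The third block has components $-\pi_is_i(1+\delta_i)=O(\sigma^p)$.

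The first bracket vanishes. With $\bar\beta'=(0,0,\beta')$ we therefore get, as in (13),

$$\hat J(w')(\Delta w+\bar\beta')=-\hat F(w')+O(\sigma^p).$$

Applying (6) and (7) at $w'$ and taking primal components, we find that $\tilde x=x+\Delta x$ satisfies

$$\|\tilde x-x_*\|\le C(\xi^2+\sigma^p).\tag{30}$$

*The correction.* By (9), $s_i\le C\|\Delta x\|$ for $i\in\mathcal B$. In particular, $\omega>0$. Let $R(u)=\|g_{\mathcal B}(u)+\omega e\|$. From

$$s_i(\tilde x)=s_i(1+\delta_i)+O(\|\Delta x\|^2),\qquad i\in\mathcal B,$$

we obtain $R(\tilde x)\le Cd\|\Delta x\|$. For $u$ near $x_*$, Assumption A2 and Taylor's theorem give $\|N(u)-u\|\le CR(u)$ and $R(N(u))\le CR(u)^2$. Therefore

$$R(x^+)\le Cd^4\|\Delta x\|^4\le\omega/2.$$

Thus $\omega/2\le s_i(x^+)\le3\omega/2$ for $i\in\mathcal B$, and the other inequalities hold strictly by continuity.

We also have $R(\tilde x)\le C(\|\tilde x-x_*\|+\omega)$ and $\omega\le16\xi^4$. Together with (30), these bounds give

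$$\xi^+\le C(\xi^2+\sigma^p),\qquad\sigma^+\le24\xi^4.$$

Since $\sigma^p\le\sigma\le D^2$, we conclude that $D^+\le CD^2$. Induction completes the proof. □

## 6 Concluding remarks

Under the classical nondegeneracy conditions and concavity, the feasible method remains superlinearly convergent for the singularities allowed by A1, provided that the barrier parameter respects the smallest slack. Simple bounds are concave, so Theorems 3.1 and 4.1 also apply to the classical infeasible method, with the same parameter rules, when the singular terms are powers of nonnegative variables.

Theorem 5.1 concerns a single problem with $1<p<2$. It excludes a better general guarantee in that range, but it does not exclude faster convergence on particular problems. Exponents $p<1$, for which gradients are unbounded, are not covered.

All the results refer to exact arithmetic, and we report no numerical experiments. For nonlinear inequalities, the target $\omega_k$ in Algorithm 5.1 would have to be kept above the rounding error in $g$.
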